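\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\los}{\textnormal{\textsc{LeadingOnes}}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1}:}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Bin}{Bin}

\title{The Optimal Leading Constant of the Population-Based Incremental
Learning Algorithm with Margins on LeadingOnes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehre and Nguyen (PPSN 2018) showed that a suitably configured
Population-Based Incremental Learning (PBIL) algorithm with margins
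$[1/n,1-1/n]$ optimises \los in expected time
$\Oh(n\lambda\log\lambda+n^2)$. The same bound was known for its special
case without smoothing, the Univariate Marginal Distribution Algorithm
(UMDA). We determine how far this result can be improved, including the
leading constant. We keep these margins and the uniform initial model, and
break ties at random. Over all population sizes and smoothing parameters,
fixed during the run but depending arbitrarily on $n$, the best expected
optimisation time is $(\sqrt3(e-1)/4+o(1))n^2$. For the UMDA, and for every
constant smoothing parameter of at least $1/3$, it is $((e-1)/2+o(1))n^2$.
Smoothing thus gains exactly a factor $\sqrt3/2$. The upper bounds come from
a formula for the expected optimisation time that is exact up to a factor
$1+o(1)$. It holds for any constant smoothing parameter, any constant
selective pressure below $1/e$, and $c\ln n\le\lambda=o(n)$ with a large
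enough constant $c$.
\end{abstract}

\noindent\textbf{\textit{Index terms---}} Population-based incremental
learning, LeadingOnes, Lower bounds, Leading constants, Genetic drift, Theory

\section{Introduction}

A univariate estimation of distribution algorithm (EDA) keeps one
probability, called a marginal, for each bit position. In every generation
it samples $\lambda$ offspring and learns from the $\mu$ best. The UMDA
\cite{MP96} replaces each marginal by the frequency of ones among the
selected offspring. The PBIL \cite{Baluja94} moves the marginal only a
fraction $\eta$ of the way towards that frequency. The benchmark \los has
been a main testing ground for whether this smoothing helps or harms.

Dang and Lehre \cite{DL15} (see also \cite{DLN19}) used the level-based
theorem \cite{CDEL18} to bound the expected optimisation time of the UMDA on
\los by $\Oh(n\lambda\log\lambda+n^2)$. For the PBIL, Wu et al.\
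\cite{WKM17} obtained $\Oh(n^{2+\eps})$ with large populations. Lehre and
Nguyen \cite{LN18} asked whether the PBIL really is the slower algorithm.
They extended the bound $\Oh(n\lambda\log\lambda+n^2)$ to it, with explicit
multiplicative constants, for $\lambda=\Omega(\log n)$ and under a condition
linking $\eta$ to the selective pressure $\mu/\lambda$.

Less has been published on lower bounds. For the UMDA with
$\mu\ge c\log n$, Lehre and Nguyen \cite{LN19} (see also \cite{LN21}) proved
the bound $e^{\Omega(\mu)}$ for constant selective pressures above $1/e$, and
$\Omega(n\lambda/\log(\lambda-\mu))$ for those below. Doerr and Krejca
\cite{DK21} proved that the UMDA takes $\Theta(n\lambda/\log(\lambda/\mu))$
evaluations with high probability if $\mu\ge cn\log n$ and $\lambda\ge c\mu$
is polynomial. These results leave open what the best configuration
achieves. The quadratic lower bound for unary unbiased algorithms
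\cite{LW12} does not cover EDAs, and some EDAs do solve the problem in time
$\Oh(n\log n)$ \cite{DK20}. For the (1+1)~EA, in contrast, the answer is
known precisely \cite{BDN10,Sudholt13}. Its expected optimisation time is
$((e-1)/2+o(1))n^2\approx0.859n^2$ with mutation rate $1/n$, and about
$0.772n^2$ with the best fixed rate. We know of no earlier result that gives
a leading constant for the UMDA or the PBIL with margins on this problem.

We make two contributions, both for the PBIL with margins $[1/n,1-1/n]$,
uniform initial model, random tie-breaking and parameters that stay fixed
during the run. The first is a lower bound that holds for \emph{every} choice
of $\mu$, $\lambda$ and $\eta$ (Theorem~\ref{thm:lower}). The expected
optimisation time is always at least
\[
 \Big(\frac{\sqrt3\,(e-1)}{4}-o(1)\Big)n^2\approx0.744\,n^2 .
\]
If $\eta\ge1/3$, it is at least $((e-1)/2-o(1))n^2$. This range contains the
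UMDA and every setting allowed in \cite{LN18}.

The second contribution is a formula for the expected optimisation time up to
a factor $1+o(1)$, for constant $\eta$, constant $\mu/\lambda<1/e$ and
$c\ln n\le\lambda=o(n)$ (Theorem~\ref{thm:exact}). It shows that both
constants above are best possible (Corollary~\ref{cor:opt}). The comparison
raised in \cite{LN18} therefore comes out in favour of the PBIL. When both
algorithms are tuned optimally, it needs only $\sqrt3/2+o(1)$ times as many
evaluations as the UMDA. Asymptotically it also beats the (1+1)~EA with any
fixed mutation rate.

Informally, the gain is caused by genetic drift. Put
$\theta:=\mu\ln n/(\eta n)$. When selection reaches a marginal at the lower
border, the algorithm first waits for a one, and then for the marginal to
grow. If the waiting time is taken as the unit, growth costs at least
$\theta$. However, a low marginal has already drifted away from the border
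with probability $2\theta/(1+2\theta)$. In that case there is no wait, and on
average half of the growth has been obtained for free. The mean cost is thus
at best $(1+\theta+\theta^2)/(1+2\theta)$, which has minimum $\sqrt3/2$. The
growth cost $\theta$ is approached only with small updates. In the UMDA it is
at least $e\theta$, which outweighs the gain.

Several ingredients have earlier sources. Waiting and growth appear in the
discussion that closes \cite{DK21}, and growth is studied in general in
\cite{DKo21}. In population genetics, the survival probability of a new
mutation \cite{Haldane27}, the $1/x$ law for neutral frequencies
\cite{Ewens04} and adaptation from standing variation \cite{HP05} are well
known. We prove the versions that we need.

Section~\ref{sec:prelim} defines the algorithm and collects our tools.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:exact}
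the formula and its consequences. Section~\ref{sec:concl} concludes. The
Appendix analyses a marginal that is not under selection.

\section{Preliminaries}\label{sec:prelim}

We write $[n]:=\{1,\ldots,n\}$, $x^+:=\max\{x,0\}$, $\ln^+x:=(\ln x)^+$ and
$\cl(x):=\max\{1/n,\min\{1-1/n,x\}\}$.

\subsection{The problem and the algorithm}

The function to be maximised is $\los(x):=\sum_{i=1}^n\prod_{j=1}^ix_j$ on
$\{0,1\}^n$. The PBIL has integer parameters $1\le\mu\le\lambda$ and a
smoothing parameter $\eta\in(0,1]$. It starts from
$p^{(0)}:=(1/2,\ldots,1/2)$. In generation $t\ge0$ it samples $\lambda$
offspring, setting each bit $i$ to one independently with probability
$p_i^{(t)}$. It selects the $\mu$ fittest, breaking ties uniformly at random.
If $Y_i$ of them have a one at position $i$, then
\[
 p_i^{(t+1)}:=\cl\big((1-\eta)p_i^{(t)}+\eta Y_i/\mu\big).
\]
The UMDA is the case $\eta=1$. We let the algorithm run forever and number
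the offspring $1,2,\ldots$ in the order of evaluation. The optimisation time
$T$ is the number of the first optimal offspring.

The analysis uses the derived parameters
\[
 R:=\frac\lambda\mu,\qquad K:=\frac\mu\eta,\qquad a:=\frac Kn,\qquad
 \theta:=a\ln n,\qquad Q:=\frac{KR}{1+\ln R}\ge K .
\]
Let $N_i^{(t)}$ be the number of offspring in generation $t$ with $i$ leading
ones, which always means \emph{at least} $i$. Given the current model, it has
law $\Bin(\lambda,q_i^{(t)})$ with $q_i^{(t)}:=\prod_{j\le i}p_j^{(t)}$. For
$i\in[n]$ we have
\[
 q_{i-1}^{(t)}\le w_i:=(1-1/n)^{i-1}\in[1/e,1].
\]
We omit $t$ when it is clear.

All parameters may depend on $n$. To prove an asymptotic statement, it is
enough to show that every subsequence has a further subsequence on which it
holds. We therefore assume that $R$, $K$, $a$ and $\theta$ converge in
$[0,\infty]$. In particular, either $\theta\to0$ or $\theta=\Omega(1)$. Error
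terms are uniform in the position $i$, and may depend on an auxiliary
constant $\eps$.

\subsection{Sampling by columns}

As in \cite{LN19}, we reveal the offspring one position at a time. Let
$U_{k,i}$, for $k\ge1$ and $0\le i\le n$, be independent and uniform on
$[0,1]$. Offspring $k$ of generation $t$ has a one at position $i$ if and
only if $U_{k,i}\le p_i^{(t)}$, and the variables $U_{k,0}$ break ties. We
call $(U_{k,i})_{k\ge1}$ \emph{column} $i$. Let $\F_i$ be generated by
columns $0,\ldots,i$ of the entire run.

Fix $i$ and $t$, and rank generation $t$ by $\min\{\los,i-1\}$, breaking ties
by column $0$. Consider the ones at position $i$. Let $B_i^{(t)}$ count them
among the first $\mu$ offspring of this ranking, and $S_i^{(t)}$ among the
first $\max\{\mu,N_{i-1}^{(t)}\}$. If $N_{i-1}\le\mu$, the first $\mu$
offspring are exactly the selected ones. Otherwise all selected offspring have
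$i-1$ leading ones, and a one at position $i$ has priority. In both cases
\begin{equation}\label{eq:update}
 p_i^{(t+1)}=\cl\big((1-\eta)p_i^{(t)}+\min\{\mu,S_i^{(t)}\}/K\big),
 \qquad N_i^{(t)}\le S_i^{(t)} .
\end{equation}
By induction, the processes $p_i$ and $N_i$ are $\F_i$-measurable.

The \emph{neutral chain} is defined by $\tilde p^{(0)}:=1/2$ and
\[
 \tilde p^{(t+1)}:=\cl\big((1-\eta)\tilde p^{(t)}
   +\Bin(\mu,\tilde p^{(t)})/K\big).
\]
By symmetry its mean is always $1/2$. We attach a copy $\tilde p_i$, called
the \emph{shadow}, to position $i$. Its binomial variable
$\tilde B_i^{(t)}$ counts the offspring $k$ with
$U_{k,i}\le\tilde p_i^{(t)}$ among the first $\mu$ of the ranking above. These
rankings are $\F_{i-1}$-measurable, so $\tilde p_i$ is a neutral chain
independent of $\F_{i-1}$. In particular, the $n$ shadows are independent.
Induction on $t$ gives $\tilde p_i^{(t)}\le p_i^{(t)}$, a pathwise form of a
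domination result of Doerr and Zheng \cite{DZ20}.

\subsection{Other tools}

For $s>0$ let $\varphi(s):=s/(1-e^{-s})$. Since
$\varphi(s)=s+s/(e^s-1)=\frac s2+\frac s2\coth\frac s2$, we have
\begin{equation}\label{eq:phi}
 s+e^{-s}\le\varphi(s)\le s+1,\qquad \varphi'(s)\ge1/2 .
\end{equation}
Let $s(\cdot)$ be the inverse of $\varphi$. Thus, for $\rho>1$, the number
$s(\rho)$ is the positive solution of $s=\rho(1-e^{-s})$. The cost of one
position will be expressed by
\begin{equation}\label{eq:Phi}
 \Phi(\rho):=\frac{R}{2(1+2\theta)}
 \left(\frac1{s(\rho)}+\frac{\eta\,\theta(1+\theta)}{\ln(1-\eta+\eta\rho)}\right).
\end{equation}

The first lemma describes the neutral chain. It is proved in the Appendix.

\begin{lemma}\label{lem:neutral}
\textup{(a)} If $K=o(n)$ and $\eta t/(K+\ln n)\to\infty$, then for every
constant $\alpha\in[0,1)$,
\[
 \Pr(\tilde p^{(t)}\le n^{\alpha-1})=\frac{1+2\theta\alpha}{2(1+2\theta)}+o(1),
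 \qquad
 \frac{\E[\ln(1/\tilde p^{(t)})]}{\ln n}=\frac{1+\theta}{2(1+2\theta)}+o(1).
\]
\textup{(b)} If $K=\Theta(n)$ and $\eta t=\Omega(n)$, then
$\Pr(\tilde p^{(t)}\le n^{-1/2})=\Omega(1)$.
\end{lemma}

The second lemma says that a marginal stays close to its shadow until about
$K$ offspring have exposed it to selection. It bounds the relative error, so
it is useful even at the lower border.

\begin{lemma}\label{lem:exposure}
For all $i$ and $t$,
\[
 \E\big[1-\tilde p_i^{(t)}/p_i^{(t)}\bigm|\F_{i-1}\big]
 \le\frac2K\sum_{u<t}N_{i-1}^{(u)} .
\]
\end{lemma}

\begin{proof}
Condition on $\F_{i-1}$ and on column $i$ before some generation. Let $p$ be
the marginal, $\kappa:=\tilde p_i/p$, and $\kappa'$ the next value of this
ratio. Put $b:=(1-\eta)Kp$, $B:=B_i$ and $B':=S_i-B_i$. Then $B$ and $B'$ are
independent, $B\sim\Bin(\mu,p)$ and $\E[B']\le N_{i-1}p$. Given both,
$\tilde B_i\sim\Bin(B,\kappa)$.

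As $\cl(x)/x$ is non-increasing, we have
$\kappa'\ge(b+\tilde B_i)/(b+B+B')$, unless the denominator is zero, in which
case $\kappa'=1$. Because $B'$ is an integer, it follows that
\[
 \E[\kappa'\mid B,B']\ge\kappa-\frac{B'}{b+B+1}.
\]
Now $\E[1/(B+1)]\le1/(\mu p)$ and $b+\mu p=Kp$. Hence
$\E[1/(b+B+1)]\le1/\max\{b,\mu p\}\le2/(Kp)$, and so
$\E[\kappa']\ge\kappa-2N_{i-1}/K$. Summing over generations proves the claim.
\end{proof}

\section{A Lower Bound for the PBIL on \los}\label{sec:lower}

We begin with two extreme regimes. If $Q$ is large, the model moves too
slowly.

\begin{lemma}\label{lem:speed}
Let $i=\Omega(n)$ and $k\le n^3$. The probability that one of the first $k$
offspring has $i$ leading ones is at most $8k/(Qi)+o(1)$.
\end{lemma}

\begin{proof}
Let $D_t:=\sum_{j\le i}(p_j^{(t)}-\tilde p_j^{(t)})\ge0$. We have
\[
 0\le\min\{\mu,S_j\}-B_j\le(\mu-B_j)\ind{N_{j-1}>\mu}.
\]
Given the earlier generations, the right-hand side has mean at most
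$\mu(1-p_j)\min\{1,Rq_{j-1}\}$, by Markov's inequality. As $\cl$ is monotone
and does not increase distances, the drift of $D_t$ is at most
\[
 \eta\sum_{j\le i}(q_{j-1}-q_j)\min\{1/q_{j-1},R\}
 \le\eta\int_0^1\min\{1/q,R\}\,dq=\eta(1+\ln R)=\frac\lambda Q .
\]
By optional stopping, $D_t$ reaches $i/8$ at some $t\le k/\lambda$ with
probability at most $8k/(Qi)$. By Hoeffding's inequality,
$\sum_{j\le i}\tilde p_j^{(t)}>5i/8$ has probability at most $e^{-i/32}$ for
each $t$. In a generation where neither event occurs,
$q_i\le\exp(-\sum_{j\le i}(1-p_j))\le e^{-i/4}$. A union bound finishes the
proof.
\end{proof}

If $KR=\lambda/\eta$ is bounded, the model cannot retain what it has learnt.
The proof adapts the landslide argument of Neumann, Sudholt and Witt
\cite{NSW10}.

\begin{lemma}\label{lem:landslide}
If $\lambda/\eta\le D$ for a constant $D\ge2$, then $\E[T]=e^{\Omega(n)}$.
\end{lemma}

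\begin{proof}
Put $\bar p:=1-1/D$. Column $i$ has a \emph{landslide} from generation $u$
if, for $j=0,\ldots,n$, all its variables in generation $u+j$ exceed
$\max\{1/n,\bar p(1-\eta)^j\}$. Since $\lambda\le D$ and $\eta\ge1/D$, this
has probability $\Omega(1)$. If it happens and $p_i^{(u)}\le\bar p$, then bit
$i$ is zero throughout generations $u,\ldots,u+n$.

We show that any fixed generation $t$ contains the optimum with probability
$e^{-\Omega(n)}$. For $t\le n$, it suffices that one of the $n$ independent
columns has a landslide from generation $0$.

Let $t>n$. Call a generation \emph{blind} if $N_{\lfloor n/2\rfloor}=0$.
Whatever the past, this has probability at least $3^{-D}$ for large $n$. So
with probability $1-e^{-\Omega(n)}$ there are $\Omega(n)$ blind generations in
$[t-n,t-1]$. Condition on such an outcome of $\F_{\lfloor n/2\rfloor}$. It
determines the blind generations and the top-ranked offspring $k(u)$ of each
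blind generation $u$.

For each $i>n/2$ independently, the following has probability $\Omega(1)$:
some blind $u\in[t-n,t-1]$ has $U_{k(u),i}>1-1/n$, and for the first such $u$,
column $i$ has a landslide from $u+1$. In that case a zero is selected in
generation $u$, so $p_i^{(u+1)}\le\cl(1-1/K)\le\bar p$. Generation $t$ then
contains no optimum.
\end{proof}

For the remaining parameters we split the run at checkpoints. The first visit
to a fitness level is in general too early for this purpose, as the marginal
may then have most of its growth still ahead. We use a visit with a random
index instead.

Let $\Lambda$ be an integer with $1\le\Lambda\le1+K/8$. Draw $J$ uniformly
from $[\Lambda]$, independently of the run, and regard it as part of column
$0$. Let $\tau_i$ be the number of the $J$-th offspring with $i$ leading ones,
and let $t_i$ be its generation. Both are almost surely finite,
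$\F_i$-measurable and non-decreasing in $i$. Fix a constant
$\eps\in(0,1/20]$ and put
\[
 \Delta_i:=\min\{\tau_i-\tau_{i-1},n^2\},\qquad
 \zeta_i:=\tilde p_i^{(t_{i-1})},\qquad
 \I:=\{i\in[n]:\eps n\le i\le(1-\eps)n\}.
\]

\begin{lemma}\label{lem:check}
Let $Q\le32n$ and $i\in\I$.
\begin{itemize}
\item[\textup{(a)}] $\E[T]\ge\sum_{j\in\I}\E[\Delta_j]-o(1)$.
\item[\textup{(b)}] If $K=o(n)$, then
$\Pr(\zeta_i=1/n)=\frac1{2(1+2\theta)}+o(1)$ and
$\frac{\E[\ln(1/\zeta_i)]}{\ln n}=\frac{1+\theta}{2(1+2\theta)}+o(1)$.
\item[\textup{(c)}] If $K=\Theta(n)$, then
$\E[\ln(1/\zeta_i)]=\Omega(\ln n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $m:=\max\I$. For $k\le\Lambda$, consider the $k$-th offspring with $m$
leading ones. Its number and its generation $t$ are $\F_m$-measurable. For
$j>m$ we have $\sum_{u<t}N_{j-1}^{(u)}\le\Lambda-1\le K/8$. Since
$p_j-\tilde p_j\le1-\tilde p_j/p_j$, Lemma~\ref{lem:exposure} gives
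$\E[p_j^{(t)}\mid\F_{j-1}]\le3/4$. This offspring is therefore optimal with
probability at most $(3/4)^{n-m}$. Hence
$\Pr(T<\tau_m)\le\Lambda(3/4)^{\eps n}$. The claim follows from
$\sum_{j\in\I}\Delta_j\le\min\{\tau_m,n^3\}$.

(b), (c) Apply Lemma~\ref{lem:speed} with $k=\lfloor\delta Qn\rfloor$ for a
constant $\delta>0$. With probability $1-\Oh(\delta)-o(1)$,
\[
 \eta\,t_{i-1}\ge\frac{\delta n}{1+\ln R}-1 .
\]
The assumption $Q\le32n$ implies $1+\ln R=\Oh(\ln(64n/K))$. So the right-hand
side is $\omega(K+\ln n)$ if $K=o(n)$, and $\Omega(n)$ if $K=\Theta(n)$. The
shadow $\tilde p_i$ is independent of $t_{i-1}$, and $\delta$ can be
arbitrarily small. Both claims now follow from Lemma~\ref{lem:neutral}.
\end{proof}

When $\theta$ is small and selection is strong, it is enough to count the
waiting time.

\begin{lemma}\label{lem:wait}
Let $Q\le32n$, $\theta\to0$, $R\to\infty$ and $\Lambda=1$. Then
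$\E[\Delta_i]\ge(1-o(1))\,n/(2w_i)$ for $i\in\I$.
\end{lemma}

\begin{proof}
A generation with $N_i=0$ has $S_i=B_i$. Therefore
$p_i^{(t)}=\tilde p_i^{(t)}$ for all $t\le t_i$. Call offspring $l$
\emph{lucky} if $U_{l,i}\le1/n$ and $U_{l,j}\le1-1/n$ for $1\le j<i$. While
$p_i=1/n$, only lucky offspring can have $i$ leading ones.

Let $k\le Cn$ for a constant $C$. The variables of the offspring after
$\tau_{i-1}$ are independent of $\zeta_i$. By Lemma~\ref{lem:check}(b), with
probability $(1/2+o(1))(1-w_i/n)^k$ we have $\zeta_i=1/n$ and none of the $k$
offspring after $\tau_{i-1}$ is lucky. Offspring $\tau_{i-1}$ itself is lucky
with probability at most $1/n$. A shadow at $1/n$ leaves that value within
$\lceil k/\lambda\rceil$ updates with probability at most
$(k/\lambda+1)\mu/n\le C/R+a=o(1)$. Thus
\[
 \Pr(\tau_i-\tau_{i-1}>k)\ge\tfrac12(1-w_i/n)^k-o(1),
\]
uniformly in $k\le Cn$. Sum over these $k$ and let $C\to\infty$.
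\end{proof}

The next lemma is the core of the lower bound. It accounts for waiting and
growth together. We call $\rho$ \emph{admissible} for position $i$ if
\[
 (1+2\eps)\,\E\big[\max\{\mu,\Bin(\lambda,w_i)\}\big]/\mu\le\rho\le3R .
\]
The value $3R$ is always admissible.

\begin{lemma}\label{lem:main}
Let $Q\le32n$ and $K\to\infty$, and suppose that $R=\Oh(1)$ or
$\theta=\Omega(1)$. Let $\Lambda=\lceil K/\ln K\rceil$, and let $\rho$ be
admissible for $i\in\I$. If $K=o(n)$, then
$\E[\Delta_i]\ge(1-o(1))\,n\,\Phi(\rho)$. If $K=\Theta(n)$, then
$\E[\Delta_i]=\Omega(n\ln n)$.
\end{lemma}

\begin{proof}
\step{1} We fix notation and orders of magnitude. Put
\[
 s:=s(\rho),\qquad g:=1-\eta+\eta\rho,\qquad W:=\frac{nR}{s},\qquad
 G:=\frac{\lambda\ln n}{\ln g}=\frac{\eta R\theta n}{\ln g}.
\]
If $\theta=\Omega(1)$, then $K=\Omega(n/\ln n)$, and $Q\le32n$ gives
$R=\Oh(\ln^2n)$ and $Ra=Q(1+\ln R)/n=\Oh(\ln\ln n)$. So under either
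hypothesis
\begin{equation}\label{eq:sizes}
 R=\Oh(\ln^2n),\qquad Ra=o(\sqrt{\ln K}).
\end{equation}
Since $\max\{1+2\eps,R/e\}\le\rho\le3R$, we have $s=\Theta(R)$ and
$\eps\eta\le\ln g\le3\eta R$. Also $\ln g=\Oh(\ln\ln n)$. Consequently
\begin{equation}\label{eq:WG}
 W=\Theta(n),\quad G=\Omega(\theta n),\quad G=\Oh(R\theta n),\quad
 \lambda=o(G),\quad W+G=o(n^2).
\end{equation}
Write $t^*:=t_{i-1}$. For $t\ge t^*$ define
\[
 z_t:=Kp_i^{(t)}-a\ge0,\qquad v_t:=z_t+\eps\sum_{u=t^*}^{t-1}S_i^{(u)} .
\]
By \eqref{eq:update},
\begin{equation}\label{eq:v}
 v_{t+1}\le v_t-\eta z_t+(1+\eps)S_i^{(t)} .
\end{equation}
With $Z_0:=K/\ln^2K$, $V:=\eps Z_0$ and $L:=\ln^4n$, we use the potential
$h:=h_1+h_2$, where
\[
 h_1(v):=W\big(e^{-sv}-e^{-sV}\big)^+,\qquad
 h_2(v):=\frac{\lambda}{\ln g}\,\ln^+\frac{V}{v+L}.
\]
On $[0,\infty)$ it takes values in $[0,W+G]$, and it vanishes for $v\ge V$.

\step{2} We show that for $t>t^*$ and $v_t\le V$, the expected decrease of $h$
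in generation $t$ is at most $(1+o(1))\lambda$. Condition on $J$ and the
earlier generations, and write $v,z,p,S$ for the values in generation $t$. Here
$p=(z+a)/K=o(1)$. Given $M:=\max\{\mu,N_{i-1}\}$ we have $S\sim\Bin(M,p)$, and
$\E[M]\le\mu\rho/(1+2\eps)$ by admissibility. Jensen's inequality and
$1-e^{-s(1+\eps)}\le(1+\eps)(1-e^{-s})$ give, for large $n$,
\[
 \E\big[e^{-s(1+\eps)S}\big]
 \ge\big(1-(1+\eps)p(1-e^{-s})\big)^{\mu\rho/(1+2\eps)}
 \ge e^{-\mu p\rho(1-e^{-s})}=e^{-s\eta(z+a)} .
\]
By \eqref{eq:v}, $\E[e^{-sv_{t+1}}]\ge e^{-sv}(1-s\eta a)$. As
$Ws\eta a=\lambda$, the expected decrease of $h_1$ is at most
$\lambda e^{-sv}$.

Next, \eqref{eq:v} gives $\E[v_{t+1}]\le v+(g-1)(v+a')$ with
$a':=a\rho/(\rho-1)=\Oh(1)$. The function $h_2$ is convex and non-increasing,
so its expected decrease is at most
\[
 \frac\lambda{\ln g}\,\ln\Big(1+(g-1)\frac{v+a'}{v+L}\Big)\le\lambda .
\]
If $v\le\ln n$, the left-hand side is even $o(\lambda)$, because
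$(g-1)/\ln g\le g=\Oh(\ln^2n)$. If $v>\ln n$, then
$\lambda e^{-sv}=o(\lambda)$. In both cases the two decreases sum to at most
$(1+o(1))\lambda$.

\step{3} We relate $h$ to $\Delta_i$. Among the first $J$ offspring with $i-1$
leading ones, let $Z$ have a zero at position $i$. Exactly $Z$ further
offspring with $i$ leading ones are then needed to get from $\tau_{i-1}$ to
$\tau_i$.

Let $d$ be the least non-negative integer such that $v_{t^*+1+d}>V$ or
$d=\lfloor n^2/\lambda\rfloor$. Since $N_i\le S_i$, generations
$t^*,\ldots,t^*+d-1$ contain at most $V/\eps=Z_0$ offspring with $i$ leading
ones. So $Z>Z_0$ implies $\Delta_i\ge\lambda(d-1)$.

Condition on $J$ and on all generations up to and including $t^*$; this
determines $Z$. Step~2 and optional stopping yield
\[
 h(v_{t^*+1})\le(1+o(1))\lambda\E[d]+(W+G)\Pr(d=\lfloor n^2/\lambda\rfloor)
 \le(1+o(1))\lambda\E[d],
\]
where the last step uses Markov's inequality and \eqref{eq:WG}.

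From now on let $p:=p_i^{(t^*)}$. We claim that
$\Pr(p\le1/\ln n,\ Z\le Z_0)=o(1)$. The probability that $p\le1/\ln n$ and
offspring $\tau_{i-1}$ has a one at position $i$ is at most $1/\ln n$. On the
other hand, fix the run. The values of $J$ for which offspring $\tau_{i-1}$
has a zero at position $i$ give distinct positive values of $Z$. At most $Z_0$
of them have $Z\le Z_0$, and $Z_0/\Lambda=o(1)$. This proves the claim, and we
obtain
\begin{equation}\label{eq:reduce}
 \E[\Delta_i]\ge\E\big[h(v_{t^*+1})\ind{p\le1/\ln n}\big]-o(W+G).
\end{equation}

\step{4} We estimate the initial potential. Fewer than $\Lambda$ offspring
before generation $t^*$ have $i-1$ leading ones. Lemma~\ref{lem:exposure}
therefore gives $\E[1-\zeta_i/p]\le2/\ln K$. By Markov's inequality, with
probability $1-o(1)$,
\begin{equation}\label{eq:close}
 p\le\big(1+1/\sqrt{\ln K}\big)\zeta_i .
\end{equation}
If \eqref{eq:close} holds and $\zeta_i=1/n$, then $p\le2/n$, and
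$sz_{t^*}\le sa/\sqrt{\ln K}=o(1)$ by \eqref{eq:sizes}. If moreover
$S_i^{(t^*)}=0$, then $h_1(v_{t^*+1})=(1-o(1))W$, as $sV\to\infty$. The
probability that $p\le2/n$ and $S_i^{(t^*)}\neq0$ is at most $2\lambda/n$, and
$2\lambda W/n=o(G)$. So $h_1$ contributes at least
$W\Pr(\zeta_i=1/n)-o(W+G)$ to \eqref{eq:reduce}.

For $h_2$, suppose first that $\theta=\Omega(1)$, so that
$V=\Omega(n/\ln^3n)$. Given $\F_{i-1}$ and column $i$ before generation $t^*$,
the mean of $v_{t^*+1}+L$ is at most $Kp+2\lambda p+L\le p\,(3RK+Ln)$. By
Jensen's inequality, the conditional mean of $h_2(v_{t^*+1})$ is at least
\[
 \frac{G}{\ln n}\big(\ln(1/p)-\Oh(\ln\ln n)\big).
\]
Outcomes with $p>1/\ln n$ have $\ln(1/p)<\ln\ln n$, so omitting them costs
$o(G)$. By \eqref{eq:close}, replacing $p$ by $\zeta_i$ also costs $o(G)$.
Altogether,
\begin{equation}\label{eq:position}
 \E[\Delta_i]\ge W\Pr(\zeta_i=1/n)+G\,\frac{\E[\ln(1/\zeta_i)]}{\ln n}-o(W+G).
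\end{equation}
If instead $\theta\to0$, then $R=\Oh(1)$ and $G=o(W)$ by \eqref{eq:WG}. In that
case \eqref{eq:position} follows from the contribution of $h_1$ alone.

\step{5} If $K=\Theta(n)$, then $G=\Omega(n\ln n)$ and $W=o(G)$, and
Lemma~\ref{lem:check}(c) gives the claim. If $K=o(n)$,
Lemma~\ref{lem:check}(b) turns \eqref{eq:position} into
\[
 \E[\Delta_i]\ge\frac{W+(1+\theta)G}{2(1+2\theta)}-o(W+G).
\]
The fraction equals $n\Phi(\rho)$. It is at least $(W+G)/6$ if $\theta\le1$,
and at least $G/4=\Omega(W+G)$ if $\theta>1$. So it absorbs the error term.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
For all $1\le\mu\le\lambda$ and $\eta\in(0,1]$, the PBIL with margins has
expected optimisation time at least
\[
 \Big(\frac{\sqrt3\,(e-1)}4-o(1)\Big)n^2
\]
on \los. If $\eta\ge1/3$, it is at least $((e-1)/2-o(1))n^2$. The $o(1)$ terms
are uniform in the parameters.
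\end{theorem}

\begin{proof}
We consider an arbitrary sequence of parameters, which gives uniformity. Note
that
\begin{equation}\label{eq:sum}
 \sum_{i\in\I}\frac n{2w_i}
 =\Big(\frac{e^{1-\eps}-e^{\eps}}2+o(1)\Big)n^2 ,
\end{equation}
and that we may let $\eps\to0$ at the end.

\step{1} If $Q>32n$, Lemma~\ref{lem:speed} gives
$\Pr(T\le2n^2)\le1/2+o(1)$. Hence $\E[T]\ge(1-o(1))n^2$, which implies both
bounds. From now on let $Q\le32n$, so that $K\le32n$ and
Lemma~\ref{lem:check}(a) applies.

\step{2} If $K=\Theta(n)$, then $\E[T]=\Omega(n^2\ln n)$ by
Lemma~\ref{lem:main}. If $K$ and $R$ are both bounded,
Lemma~\ref{lem:landslide} applies. If $\theta\to0$ and $R\to\infty$, both
bounds follow from Lemma~\ref{lem:wait} and \eqref{eq:sum}. In all remaining
cases $K=o(n)$ and the hypotheses of Lemma~\ref{lem:main} hold. It is then
enough to bound $\Phi(\rho)$ for a suitable admissible $\rho$.

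\step{3} Fix $i\in\I$, put $r:=Rw_i\ge1/e$, and let $N\sim\Bin(\lambda,w_i)$.
Bernoulli's inequality gives $(1-N/\mu)^+\le(1-1/\mu)^N$, with $0^0=1$. So
\[
 \E[\max\{\mu,N\}]/\mu\le r+(1-w_i/\mu)^\lambda\le r+e^{-r}\le\varphi(r).
\]
Let $r':=(1+16\eps)r$ and $\rho:=\varphi(r')$. By \eqref{eq:phi} we have
$\varphi(r)\le4r$ and
\[
 (1+2\eps)\varphi(r)\le\varphi(r)+8\eps r\le\rho\le1+r'\le3R .
\]
Thus $\rho$ is admissible. Since $s(\rho)=r'$ and
$\ln(1-\eta+\eta\rho)\le\eta r'$,
\begin{equation}\label{eq:universal}
 \Phi(\rho)\ge\frac1{2(1+16\eps)w_i}\cdot\frac{1+\theta+\theta^2}{1+2\theta}.
\end{equation}
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
 \frac{1+\theta+\theta^2}{1+2\theta}
 =\frac14\Big(1+2\theta+\frac3{1+2\theta}\Big)\ge\frac{\sqrt3}2,
\end{equation}
with equality at $\theta=(\sqrt3-1)/2$. Together with \eqref{eq:sum}, this
proves the first bound.

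\step{4} Let $\eta\ge1/3$. If $\theta\to0$, the second bound follows from
\eqref{eq:universal}. Otherwise $\mu=\eta K\to\infty$. Then
\[
 \E[\max\{\mu,N\}]\le\mu\max\{1,r\}+\sqrt{\mu r}=(1+o(1))\,\mu\max\{1,r\},
\]
so $\rho:=(1+3\eps)\max\{1,r\}$ is admissible for large $n$.

If $r\ge1$, then $R=\rho/((1+3\eps)w_i)$, and the elementary
Lemma~\ref{lem:third} in the Appendix gives
$\Phi(\rho)\ge1/(2(1+3\eps)w_i)$. If $r<1$, then $s(\rho)\le6\eps$ by
\eqref{eq:phi}, and $\ln(1-\eta+\eta\rho)\le3\eps\eta$. With \eqref{eq:amgm}
this gives $\Phi(\rho)\ge\sqrt3/(24\eps)\ge e/2\ge1/(2w_i)$. The second bound
follows from \eqref{eq:sum}.
\end{proof}

The second bound covers every setting of \cite[Theorem~3]{LN18}. That theorem
requires $\gamma_0:=\mu/\lambda$ to satisfy
$\gamma_0\le\eta^{\lceil\xi\rceil+1}/((1+\delta)e)$ for some $\delta>0$ and a
certain $\xi\ge\ln(1/\gamma_0)$. For $\eta\le1/e$ the right-hand side is smaller
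than $\gamma_0$, so the condition forces $\eta>1/e>1/3$.

\section{Precise Runtime Analysis of the PBIL on \los}\label{sec:exact}

In this section $\eta\in(0,1]$ and $R>e$ are constants, and
$c\ln n\le\lambda=o(n)$ for a large constant $c$ depending on $R$. Fix
$\eps_0\in(0,1/20]$ with $(1-\eps_0)^3R>e$, and a constant
$\eps\in(0,\eps_0]$.

We measure the distance of the first $i$ marginals from the upper border by
$d_i:=\sum_{j\le i}(1-1/n-p_j)$. A generation with $N_i\ge\mu$ multiplies
$d_i$ by a factor of at most $1-\eta$. Moreover, $d_i\le\eps/2$ implies
$q_i\ge(1-\eps)(1-1/n)^i$.

Put $\sigma_0:=\lceil\sqrt{nK}\rceil$, and let $\sigma_i$ be the first
$t\ge\sigma_{i-1}$ with $d_i^{(t)}\le\eps/2$. This time is almost surely
finite and $\F_i$-measurable. \emph{Phase} $i$ consists of generations
$\sigma_{i-1},\ldots,\sigma_i-1$. A generation of phase $i$ is a
\emph{failure} if $N_{i-1}<\mu$, and generation $\sigma_n$ is a failure if
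$N_n<\mu$. An \emph{attempt} ends with the first failure or with generation
$\sigma_n$, whichever is earlier.

An attempt without failure finds the optimum. During an attempt,
$d_{i-1}\le\eps/2$ holds throughout phase $i$. The count that decides about a
failure therefore has mean at least $\mu/(1-\eps_0)$ for large $n$. By a
Chernoff bound, each generation of an attempt is a failure with conditional
probability at most $n^{-3}$, if $c$ is large enough.

\begin{lemma}\label{lem:phase}
Let $\rho_i:=(1-\eps)^2Rw_i$. There are constants $L=L(\eps,\eta,R)$ and
$C=C(\eta,R)$ such that the following holds for large $n$. If an attempt
enters phase $i$ with $p_i=p$, then the expected number of generations until
the phase or the attempt ends is at most
\[
 \ind{Kp<L}\,\frac{n}{\mu\,s(\rho_i)}
 +\frac{\ln(1/p)}{\ln(1-\eta+\eta\rho_i)}+C\eps\Big(\frac n\mu+\ln n\Big).
\]
\end{lemma}

\begin{proof}
All processes below are stopped when the phase or the attempt ends. Write
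$y:=Kp_i$, $r:=(1-\eps)Rw_i$, $s:=s(r)\ge s(\rho_i)$ and
$g:=1-\eta+\eta\rho_i$. Note that $\rho_i\ge1/(1-\eps_0)$. In each generation
$N_i$ is binomial with mean at least $\eta ry$, and $S_i=N_i$ unless the
generation is a failure.

\emph{Reaching $y\ge L$.} Let $L>1$ be a constant. From any $y<L$, with
probability at least $\prod_{j\ge0}(1-(1-\eta)^jL/K)^\lambda\ge e^{-2RL}$, no
one is sampled at position $i$ until $y$ is back at $a$. This takes at most
$\lceil\ln(L/a)/\eta\rceil$ generations. So the expected time to leave the
interval $(a,L)$ is $\Oh(\ln(1/a))=o(n/\mu)$.

At $y=a$, the expected wait for a generation with $N_i\ge1$ is at most
$1/(1-e^{-\eta ra})=(1+o(1))n/(r\mu)$. After that generation, $y\ge1$. From
there on consider $e^{-sy}$, set to zero as soon as $y\ge L$ or the process is
stopped. As $\mu\ge L$ and $K-a\ge L$ for large $n$, its next value is at most
$e^{-s((1-\eta)y+N_i)}$. Moreover,
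\[
 \E[e^{-sN_i}]\le e^{-\eta ry(1-e^{-s})}=e^{-s\eta y},
\]
so we have a supermartingale. Hence $y$ returns to $a$ before reaching $L$
with probability at most $e^{-s(1-a)}=e^{-s}+o(1)$. Summing over the returns,
the expected time to reach $y\ge L$ is at most
\[
 (1+o(1))\frac{n}{r\mu(1-e^{-s})}=(1+o(1))\frac n{\mu s}.
\]

\emph{Growth from $y\ge L$.} Call a generation \emph{regular} if
$N_i\ge\eta\rho_iy=\mu\rho_ip_i$. By Chebyshev's inequality, it is irregular
with probability at most $1/(\eps^2\eta y)$. While $p_i<1/\rho_i$, a regular
generation raises $p_i$ to at least $\cl(gp_i)$. Once $p_i\ge1/\rho_i$, regular
generations have $N_i\ge\mu$, and $\Oh(1)$ of them end the phase. So regular
generations end the phase within $\ln(1/p_i)/\ln g+\Oh(1)$ steps. The
probability of meeting an irregular one on the way is at most
\[
 \sum_{j\ge0}\frac1{\eps^2\eta Lg^j}+\Oh(1/K),
\]
which is at most $\eps$ if we choose $L$ large enough.

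\emph{Conclusion.} Let $H$ be the supremum of the expected remaining time over
all models with $d_{i-1}\le\eps/2$. It is finite because of the margins. By the
two parts above, the expected time from $p_i=p$ is at most
\[
 \ind{Kp<L}(1+o(1))\frac n{\mu s}+\frac{\ln(1/p)}{\ln g}+\Oh(1)+\eps H .
\]
Taking the supremum gives $H\le2(n/(\mu s)+\ln n/\ln g)$ for large $n$. Both
$s$ and $\ln g$ are bounded below independently of $\eps$, so the lemma
follows.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\eta\in(0,1]$ and $R=\lambda/\mu>e$ be constants, and let
$c\ln n\le\lambda=o(n)$ for a sufficiently large constant $c=c(R)$. Put
$\theta=\mu\ln n/(\eta n)$. The PBIL with margins has expected optimisation
time
\[
 (1+o(1))\,\frac{R\,n^2}{2(1+2\theta)}\int_0^1
 \left(\frac1{s(Re^{-x})}
 +\frac{\eta\,\theta(1+\theta)}{\ln(1-\eta+\eta Re^{-x})}\right)dx
\]
on \los, where $s(\rho)$ is the positive solution of $s=\rho(1-e^{-s})$.
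\end{theorem}

\begin{proof}
The claimed value is $(1+o(1))\,n^2\int_0^1\Phi(Re^{-x})\,dx$. On any compact
subinterval of $(1,\infty)$, the function $\Phi/(1+\theta)$ is bounded, bounded
away from zero and Lipschitz continuous, all uniformly in $\theta$. This
justifies passing from sums to the integral and letting $\eps\to0$ below.

\step{1} We have $Q=o(n)$ and $K\to\infty$. As in Step~4 of the proof of
Theorem~\ref{thm:lower}, $\mu\to\infty$ makes $(1+3\eps)Rw_i$ admissible for
position $i$. Lemmas~\ref{lem:check}(a) and~\ref{lem:main} give
\[
 \E[T]\ge(1-o(1))\,n\sum_{i\in\I}\Phi\big((1+3\eps)Rw_i\big).
\]
Letting $\eps\to0$ proves the lower bound.

\step{2} We bound the cost of the first attempt. The generations before
$\sigma_0$, and generation $\sigma_n$, cost $o(n^2)$ evaluations. The bound of
Lemma~\ref{lem:phase} is non-increasing in $p$, so we may replace $p$ by
$\tilde p:=\tilde p_i^{(\sigma_{i-1})}$. The shadow is independent of
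$\sigma_{i-1}$, and $\sigma_{i-1}\ge\sigma_0=\omega(K+\ln n)$. Hence
Lemma~\ref{lem:neutral}(a) applies to $\tilde p$. We claim that
\[
 \Pr(K\tilde p<L)\le\frac1{2(1+2\theta)}+o(1).
\]
If $\theta\to0$, this holds by symmetry, as $L/K<1/2$. If $\theta=\Omega(1)$,
it holds because $L/K\le n^{\alpha-1}$ for every constant $\alpha>0$ and large
$n$.

Now multiply the bound of Lemma~\ref{lem:phase} by $\lambda$, and use
$\lambda\ln n=\eta R\theta n$. The attempt spends on average at most
\[
 n\,\Phi(\rho_i)+(CR\eps+o(1))(1+\theta)n
\]
evaluations in phase $i$.

\step{3} It remains to deal with failures. By Lemma~\ref{lem:phase}, an attempt
started from any model has an expected cost of $\Oh((1+\theta)n^2)$
evaluations, that is, $\Oh(n^2)$ generations. It therefore fails with
probability $\Oh(1/n)$. After a failure we start a new attempt from the current
model. All later attempts together add $\Oh((1+\theta)n)$ to the expectation.
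Summing the bound of Step~2 over $i$ and letting $\eps\to0$ proves the upper
bound.
\end{proof}

The two theorems together determine what the best parameters achieve.

\begin{corollary}\label{cor:opt}
For the PBIL with margins on \los,
\[
 \inf_{\mu,\lambda,\eta}\E[T]=\Big(\frac{\sqrt3\,(e-1)}4+o(1)\Big)n^2 .
\]
For each constant $\eta\in[1/3,1]$, and in particular for the UMDA,
\[
 \inf_{\mu,\lambda}\E[T]=\Big(\frac{e-1}2+o(1)\Big)n^2 .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bounds. For the upper bounds, fix
$\eta$ and an integer $R\ge3$, and let $\lambda=R\mu$.

With $\theta^*:=(\sqrt3-1)/2$ and $\mu:=\lceil\theta^*\eta n/\ln n\rceil$,
Theorem~\ref{thm:exact} shows that $\E[T]/n^2$ converges. As $\eta\to0$, its
limit tends to
\[
 \frac1{2(1+2\theta^*)}\int_0^1
 \Big(\frac R{s(Re^{-x})}+\theta^*(1+\theta^*)\frac{R}{Re^{-x}-1}\Big)dx .
\]
As $R\to\infty$, both fractions inside the integral tend to $e^x$ uniformly, by
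\eqref{eq:phi}. By \eqref{eq:amgm}, the whole expression then tends to
$\sqrt3(e-1)/4$.

For the second claim take $\mu:=\lceil\ln^2n\rceil$, so that $\theta\to0$. Then
$\E[T]/n^2$ converges to $\frac12\int_0^1R/s(Re^{-x})\,dx$, which tends to
$(e-1)/2$ as $R\to\infty$.
\end{proof}

Within its range of parameters, Theorem~\ref{thm:exact} also shows what can
and cannot be sharpened in \cite{LN18}. The order of the expected optimisation
time is $(1+\theta)n^2=\Theta(n\lambda\log\lambda+n^2)$, so the order of that
bound is right. For $\lambda=o(n/\log n)$ the leading constant is
$\frac12\int_0^1R/s(Re^{-x})\,dx$, which does not involve $\eta$. With such
populations, the PBIL and the UMDA agree up to a factor $1+o(1)$. Since
$s(\rho)\sim2(\rho-1)$ as $\rho\to1$, this constant grows like
$\frac e4\ln(1/\delta)$ for $R=(1+\delta)e$ and $\delta\to0$. The constant
given in \cite{LN18} for $\eta=1$ grows like $1/\delta^2$.

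A moderate amount of smoothing is already enough to beat every UMDA. Take
$\eta=1/10$, $R=11$ and $\theta\to0.15$, so that $r=Re^{-x}$ lies in $[4,11]$.
There $s(r)\ge3.9$, and hence $r/s(r)\le1.021$. Also
$\eta r\le1.6\ln(1-\eta+\eta r)$, which by concavity need only be checked at
the two endpoints. The leading constant is thus at most
$(1.021+1.6\cdot0.1725)/1.3<1$ times $(e-1)/2$.

\section{Conclusions}\label{sec:concl}

We have determined the best expected optimisation time on \los of the PBIL
with margins $[1/n,1-1/n]$, uniform initial model, random tie-breaking and
fixed parameters. It is $(\sqrt3(e-1)/4+o(1))n^2$. With $\eta\ge1/3$, which
includes the UMDA and all settings of \cite{LN18}, the leading constant cannot
be smaller than the value $(e-1)/2$ of the standard (1+1)~EA. The optimum is
approached with strong selection, a small smoothing parameter and
$\mu/\eta\approx0.366\,n/\ln n$. In this regime, genetic drift does part of the
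work before selection arrives.

These statements are asymptotic, and we have not quantified how large $n$ must
be for the gain to show. We have also not located the largest $\eta$ at which a
gain is possible; there is one at $1/10$ and none from $1/3$ on. Finally, our
lower bounds use that the bits after the first zero do not affect fitness.
Unlike the upper bound of \cite{LN18}, their proofs do not transfer to
\textsc{BinVal}.

\section*{Appendix}

We study the neutral chain in the scale $y=K\tilde p\in[a,K-a]$. Before the
margins are applied, one step leads from $y$ to
\[
 \hat y:=(1-\eta)y+B,\qquad B\sim\Bin(\mu,y/K).
\]
This variable has mean $y$ and variance $\nu(y):=\eta y(1-y/K)$. The chain is
symmetric under $y\mapsto K-y$. It is also monotone: two copies driven by the
same uniform variables keep their order. Its transition kernel is weakly
continuous on a compact interval, so it has a stationary law. Averaging this
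law with its mirror image gives a symmetric stationary law $\pi$.

The order $K/\eta=\mu/\eta^2$ in the next lemma agrees with the hitting times
found in \cite{DZ20}. We need a version for arbitrarily short multiples of this
time.

\begin{lemma}\label{lem:hit}
For every $b>0$ there is $b'>0$ such that, for all parameters and $n\ge4$, the
neutral chain started at $y\le K/2$ visits $a$ within
$\lceil bK/\eta\rceil+\lceil(\ln n)/\eta\rceil$ steps with probability at least
$b'$.
\end{lemma}

\begin{proof}
By monotonicity we may start at $K/2$. Let $(y_t)$ be the chain without
margins. It suffices to show that it falls to $a$ or below in the stated time
without exceeding $3K/4$.

For $p\le3/4$ and $s\in[0,1]$, the second derivative of
$s\mapsto\ln(1-p+pe^{-s})$ is at least $p(1-p)e^{-s}\ge p/(4e)$. Hence
$\ln(1-p+pe^{-s})\ge-ps+ps^2/22$. For $y\le3K/4$ this gives
\[
 \E[e^{-s\hat y}]\ge e^{-sy(1-\eta s/22)}\ge e^{-sy/(1+\eta s/22)} .
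\]
Let $k:=\lceil bK/\eta\rceil$ and $s_t:=1/(1+\eta(k-t)/22)$. Then
$(e^{-s_ty_t})_{t\le k}$, stopped when $y_t>3K/4$, is a submartingale. If $A$ is
the event that $y_t\le3K/4$ for all $t\le k$, then
\[
 \E[e^{-y_k}\mathbf 1_A]\ge e^{-s_0K/2}-e^{-3s_0K/4}\ge b_1>0 .
\]
Here $b_1$ depends only on $b$, because $1/(2+b)\le s_0K\le22/b$.

Given $y_k\le3K/4$, all later binomial variables vanish with probability
$\prod_{j\ge0}(1-(1-\eta)^jy_k/K)^\mu\ge e^{-2y_k}$. The chain is then at most
$a$ after $\lceil(\ln n)/\eta\rceil$ more steps. By the Cauchy--Schwarz
inequality, the overall probability is at least $b_1^2$.
\end{proof}

\begin{lemma}\label{lem:stationary}
If $K=\Oh(n)$, then for every constant $\alpha\in[0,1)$,
\[
 \pi(y\le an^\alpha)=\frac{1+2\theta\alpha}{2(1+2\theta)}+o(1).
\]
\end{lemma}

\begin{proof}
Let $y\sim\pi$, $m:=\pi(y=a)$ and $\beta:=\E[(a-\hat y)^+]/\eta$.

\step{1} We derive a balance equation. Define
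\[
 \Gamma(y,x):=\E[(x-\hat y)^+\mid y]-(x-y)^+
 =\E[(\hat y-x)^+\mid y]-(y-x)^+\ge0 .
\]
For $x\in[a,K-a]$, applying the margins to $\hat y$ lowers $(x-\hat y)^+$ by
exactly $(a-\hat y)^+$. Stationarity therefore gives
\begin{equation}\label{eq:balance}
 \E[\Gamma(y,x)]=\eta\beta\qquad(a\le x\le K-a).
\end{equation}
For $x<a$ we have $\E[\Gamma(y,x)]=\E[(x-\hat y)^+]\le\eta\beta$. By symmetry,
the same bound holds for $x>K-a$.

Taylor's formula gives
$\E[f(\hat y)\mid y]-f(y)=\int f''(x)\Gamma(y,x)\,dx$ for smooth $f$. Taking
$f(x)=(x-y)^2$ shows that $2\Gamma(y,\cdot)/\nu(y)$ is the density of a random
variable $X\ge0$. The fourth central moment of a binomial variable with variance
$\nu$ is at most $\nu+3\nu^2$. Taking $f(x)=(x-y)^4$ thus gives
\begin{equation}\label{eq:spread}
 \E[(X-y)^2\mid y]\le(1+3\nu(y))/6\le(1+y)/2 .
\end{equation}

\step{2} We treat the neighbourhood of the border. Since
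$\hat y\ge(1-\eta)a$ and $\Pr(\hat y\le a)=m$, we have $\beta\le am$. Let
$a\le\delta<1/2$. For $y\le\delta$ we have
$\Gamma(y,\delta)\ge(1-\delta)\E[B\mid y]\ge(1-\delta)\eta a$. So
\eqref{eq:balance} yields
\begin{equation}\label{eq:border}
 (1-\delta)\,a\,\pi(y\le\delta)\le\beta\le am .
\end{equation}
It follows that $\pi(a<y\le\delta)\le\delta$, which is trivially true for
$\delta<a$ as well. If $a\to0$, the choice $\delta=a$ gives
$\beta=(1+o(1))am$.

\step{3} We bound the mass of a dyadic interval. Let $x/2<y\le x\le K/2$. By
\eqref{eq:spread}, $X\le2x+1$ with probability at least $1/2$. Hence
$\int_0^{2x+1}\Gamma(y,x')\,dx'\ge\nu(y)/4\ge\eta x/16$. By Step~1,
\begin{equation}\label{eq:dyadic}
 \pi(x/2<y\le x)\le16\beta\,(2+1/x)\qquad(0<x\le K/2).
\end{equation}
If $\theta\to0$, then $\beta\le a=o(1/\ln n)$, and \eqref{eq:dyadic} gives
$\pi(\delta<y\le K/2)=o(1)$ for every constant $\delta>0$. By Step~2 and
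symmetry, $m=1/2-o(1)$, and the lemma follows. From now on let
$\theta=\Omega(1)$, so that $\ln a=\Oh(\ln\ln n)$ in absolute value.

\step{4} We determine the mass of long intervals. Let $x_1<x_2$ with
$x_1\to\infty$ and $x_2=o(K)$. Integrating \eqref{eq:balance} against $dx/x$
gives
\[
 2\beta\ln\frac{x_2}{x_1}=\E[F(y)],\qquad
 F(y):=\Big(1-\frac yK\Big)\,\E\Big[\frac yX\ind{x_1\le X\le x_2}\Bigm|y\Big].
\]
Put $\delta:=x_1^{-1/3}$. For $y\ge x_1/2$, the event $|X-y|>\delta y$ has
probability at most $1/(\delta^2y)=o(1)$ by \eqref{eq:spread}. It contributes at
most $(y/x_1)/(\delta^2y)=\delta$ to $F(y)$. For $y<x_1/2$ we have
$F(y)\le\Pr(X\ge x_1\mid y)=\Oh(1/x_1)$. So, uniformly in $y$,
\[
 \ind{2x_1\le y\le x_2/2}-o(1)\le F(y)\le\ind{x_1/2\le y\le2x_2}+o(1).
\]
The choice $x_1=\ln n$, $x_2=\sqrt n$ shows that $\beta=\Oh(1/\ln n)$. By
\eqref{eq:dyadic}, the factors $2$ in the indicators then change their
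expectations only by $o(1)$. Therefore
\begin{equation}\label{eq:log}
 \pi(x_1\le y\le x_2)=2\beta\ln(x_2/x_1)+o(1).
\end{equation}

\step{5} By Step~2 and \eqref{eq:dyadic}, the intervals $(a,\ln n)$ and
$(K/\ln n,K/2]$ have mass $o(1)$. Symmetry and \eqref{eq:log} now give
\[
 \tfrac12=m+2\beta\ln n+o(1),\qquad
 \pi(y\le an^\alpha)=m+2\alpha\beta\ln n+o(1).
\]
If $a\to0$, then $\beta\ln n=(1+o(1))\theta m$ by Step~2, and the lemma follows.
Otherwise $a=\Theta(1)$ and $\theta\to\infty$. Then $m=\Oh(\beta)=o(1)$ by
\eqref{eq:dyadic}, and both sides of the claim equal $\alpha/2+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neutral}]
(a) By symmetry, $\min\{y,K-y\}$ is itself a Markov chain. We couple two copies
of it in blocks of $\ell:=\lceil K/\eta\rceil+\lceil(\ln n)/\eta\rceil$ steps.
At the start of a block, reflect both underlying chains into $[a,K/2]$, and then
drive them by the same uniform variables. By Lemma~\ref{lem:hit}, the larger one
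visits $a$ during the block with probability at least a constant $b'>0$. At that
moment the copies meet.

The law of $K\tilde p^{(t)}$ and the law $\pi$ are both symmetric. Their total
variation distance is thus at most $(1-b')^{\lfloor t/\ell\rfloor}=o(1)$.
Lemma~\ref{lem:stationary} gives the first formula. The second follows by
dominated convergence from
\[
 \frac{\E[\ln(1/\tilde p^{(t)})]}{\ln n}
 =\int_0^1\Pr(\tilde p^{(t)}\le n^{\alpha-1})\,d\alpha .
\]

(b) By Lemma~\ref{lem:hit}, the chain visits $a$ by time $t$ with probability
$\Omega(1)$. By monotonicity, the chain started at $a$ is stochastically below
$\pi$ at all times. Finally, $\pi(y\le a\sqrt n)\ge1/4-o(1)$ by
Lemma~\ref{lem:stationary}.
\end{proof}

\begin{lemma}\label{lem:third}
For $\eta\in[1/3,1]$, $\rho>1$ and $\theta\ge0$,
\[
 \frac\rho{s(\rho)}+\theta(1+\theta)\frac{\eta\rho}{\ln(1-\eta+\eta\rho)}
 \ge1+2\theta .
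\]
\end{lemma}

\begin{proof}
The factor $b:=\eta\rho/\ln(1+\eta(\rho-1))$ increases with $\eta$. Hence
$b\ge\rho/(3f(\rho))$ with $f(\rho):=\ln((2+\rho)/3)$. Also
$\rho/s(\rho)=1/(1-e^{-s(\rho)})\ge1+e^{-\rho}$.

For $\rho\ge6$ we have $f(\rho)\le\rho/6$, since $f(6)<1$ and $f'\le1/8$ there.
So $b\ge2$, which suffices. For $\rho<6$, the tangent at $3.7$ gives
$f(\rho)\le\ln1.9+(\rho-3.7)/5.7\le\rho/5.7$, so $b\ge1.9$. The left-hand side
then exceeds the right-hand side by at least
$e^{-6}+1.9\theta^2-0.1\theta\ge e^{-6}-1/760>0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Baluja94} S.~Baluja. Population-based incremental learning: A method
for integrating genetic search based function optimization and competitive
learning. Technical report, Carnegie Mellon University, 1994.

\bibitem{BDN10} S.~B\"ottcher, B.~Doerr and F.~Neumann. Optimal fixed and
adaptive mutation rates for the LeadingOnes problem. In \emph{PPSN XI}, 2010.

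\bibitem{CDEL18} D.~Corus, D.-C.~Dang, A.~V.~Eremeev and P.~K.~Lehre.
Level-based analysis of genetic algorithms and other search processes.
\emph{IEEE Trans.\ Evol.\ Comput.} 22, 2018.

\bibitem{DL15} D.-C.~Dang and P.~K.~Lehre. Simplified runtime analysis of
estimation of distribution algorithms. In \emph{GECCO}, 513--518, 2015.

\bibitem{DLN19} D.-C.~Dang, P.~K.~Lehre and P.~T.~H.~Nguyen. Level-based
analysis of the univariate marginal distribution algorithm.
\emph{Algorithmica} 81, 668--702, 2019.

\bibitem{DKo21} B.~Doerr and T.~K\"otzing. Multiplicative up-drift.
\emph{Algorithmica} 83, 2021.

\bibitem{DK20} B.~Doerr and M.~S.~Krejca. Significance-based
estimation-of-distribution algorithms. \emph{IEEE Trans.\ Evol.\ Comput.} 24,
2020. arXiv:1807.03495.

\bibitem{DK21} B.~Doerr and M.~S.~Krejca. A simplified run time analysis of the
univariate marginal distribution algorithm on LeadingOnes. \emph{Theoret.\
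Comput.\ Sci.} 851, 121--128, 2021. arXiv:2004.04978.

\bibitem{DZ20} B.~Doerr and W.~Zheng. Sharp bounds for genetic drift in
estimation of distribution algorithms. \emph{IEEE Trans.\ Evol.\ Comput.} 24,
2020. arXiv:1910.14389.

\bibitem{Ewens04} W.~J.~Ewens. \emph{Mathematical Population Genetics~I}.
Springer, 2nd edition, 2004.

\bibitem{Haldane27} J.~B.~S.~Haldane. A mathematical theory of natural and
artificial selection, Part~V: Selection and mutation. \emph{Proc.\ Cambridge
Philos.\ Soc.} 23, 1927.

\bibitem{HP05} J.~Hermisson and P.~S.~Pennings. Soft sweeps: Molecular
population genetics of adaptation from standing genetic variation.
\emph{Genetics} 169, 2005.

\bibitem{LN18} P.~K.~Lehre and P.~T.~H.~Nguyen. Level-based analysis of the
population-based incremental learning algorithm. In \emph{PPSN XV}, 2018.
arXiv:1806.01710.

\bibitem{LN19} P.~K.~Lehre and P.~T.~H.~Nguyen. Runtime analysis of the
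univariate marginal distribution algorithm under low selective pressure and
prior noise. In \emph{GECCO}, 1497--1505, 2019. arXiv:1904.09239.

\bibitem{LN21} P.~K.~Lehre and P.~T.~H.~Nguyen. Runtime analyses of the
population-based univariate estimation of distribution algorithms on
LeadingOnes. \emph{Algorithmica} 83, 2021.

\bibitem{LW12} P.~K.~Lehre and C.~Witt. Black-box search by unbiased variation.
\emph{Algorithmica} 64, 2012.

\bibitem{MP96} H.~M\"uhlenbein and G.~Paa\ss. From recombination of genes to
the estimation of distributions~I. Binary parameters. In \emph{PPSN IV},
178--187, 1996.

\bibitem{NSW10} F.~Neumann, D.~Sudholt and C.~Witt. A few ants are enough: ACO
with iteration-best update. In \emph{GECCO}, 2010.

\bibitem{Sudholt13} D.~Sudholt. A new method for lower bounds on the running
time of evolutionary algorithms. \emph{IEEE Trans.\ Evol.\ Comput.} 17, 2013.

\bibitem{WKM17} Z.~Wu, M.~Kolonko and R.~H.~M\"ohring. Stochastic runtime
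analysis of the cross-entropy algorithm. \emph{IEEE Trans.\ Evol.\ Comput.} 21,
2017.

\end{thebibliography}

\end{document}
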